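\documentclass[fontsize=11pt, a4paper]{scrartcl}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\tr}{^\top}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\ovec}{vec}
\DeclareMathOperator{\kernel}{ke}
\DeclareMathOperator{\image}{im}
\DeclareMathOperator{\rg}{rank}
\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\mc}{\bm{c}}
\newcommand{\mf}{\bm{f}}
\newcommand{\mr}{\bm{r}}
\newcommand{\my}{\bm{y}}
\newcommand{\mz}{\bm{z}}
\newcommand{\mzero}{\bm{0}}
\newcommand{\mtheta}{\bm{\theta}}
\newcommand{\htheta}{\hat{\bm{\theta}}}
\newcommand{\mTheta}{\bm{\Theta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}

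\title{A short proof of the kernel overlap criterion for penalized function-on-function regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In function-on-function regression, very different coefficient surfaces can give the same fitted values, and a roughness penalty does not always decide between them. Scheipl and Greven showed that the smoothest surface with a given fit, and likewise the penalized least squares estimate, is unique exactly when the kernels of the marginal design and the marginal penalty in the covariate direction intersect trivially. Their proof treats the two assertions separately, in coordinates given by singular value decompositions. We prove both at once, under the same assumptions and in a few lines. A coefficient matrix with zero fit and zero penalty has all its columns in the intersection of the two kernels. If the intersection is trivial, squared fit plus penalty is therefore a squared Euclidean norm, and both problems ask for a nearest point in this norm. The argument also describes the set of all solutions when uniqueness fails.
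\end{abstract}

\section{Introduction}

Penalized tensor product splines are a standard tool for regressing a functional response on a functional covariate \citep{Ivanescu2015, ScheiplStaicuGreven2015}. Observed covariate curves often vary in only a few directions, so the design matrix is frequently rank-deficient and it falls to the penalty to select a coefficient surface. \citet{ScheiplGreven2016} speak of \emph{simple} non-identifiability when the penalty succeeds in this, and of \emph{persistent} non-identifiability when it does not. Poorly determined surfaces remain a concern in applications \citep{Scheipl2026}.

Existence and uniqueness in the population model have been studied by \citet{Cardot2003} and \citet{He2010}, among others. The main result of \citet[Propositions 3.3 and 3.4]{ScheiplGreven2016} concerns finite samples on finite grids. It says that non-identifiability is persistent if and only if some non-zero vector is annihilated by both the design matrix and the penalty matrix in the covariate direction. Their proof, the only one in the literature that we know of, forms the Kronecker product of two singular value decompositions and partitions it according to zero and non-zero singular values. For the smoothest surface with a given fit, it writes the penalty in block form, differentiates, and determines when one block is invertible. For the penalized estimate, a second calculation in the rotated coordinates determines when the matrix of the normal equations is invertible.

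We show that the decompositions, the partition and the separate treatment of the two problems can all be dropped. If the coefficients are left in their natural matrix form, the response basis can be cancelled, and the criterion can be read off column by column. This yields one positive definite matrix, which settles both problems.

The tools are old, and our contribution is limited to the shorter argument that they allow. That a penalized or minimum seminorm least squares solution is unique when the \emph{full} design and penalty matrices have no common non-zero null vector is classical \citep[see][]{Elden1982, Dykes2017}. So is the device of merging fit and penalty into one inner product \citep{LockerPrenter1980}. Working with the coefficient matrix in place of its vectorization is routine in array smoothing \citep{Currie2006} and in Tikhonov regularization \citep{Dykes2017}. From \citet{ScheiplGreven2016} we keep the rank-one perturbation that shows necessity, and the idea of examining the normal equations matrix one semi-definite term at a time. No result of these papers is assumed in our proofs.

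Section~\ref{sec:model} fixes the notation. Section~\ref{sec:ident} states the criterion, explains the identity behind it and describes the solutions in the non-unique case. Section~\ref{sec:disc} compares the argument with the alternatives. The whole proof of the criterion is in Appendix~\ref{app:main}.

\section{Model and Data Structure}\label{sec:model}

We use the notation of \citet{ScheiplGreven2016}. All matrices are real, $\kernel$ and $\image$ stand for kernel and image, $\ovec$ stacks columns, and positive semi-definite matrices are symmetric. The model is
\[
Y_i(t) = \int_{\mathcal S} X_i(s)\beta(s,t)\,ds + \varepsilon_{it}, \qquad i=1,\dots,N.
\]
Responses and covariates are recorded on grids of $T$ and $S$ points, giving matrices $\bm Y\in\real^{N\times T}$ and $\bm X\in\real^{N\times S}$. On these grids the surface is represented as $\mB_s\mTheta\mB_t\tr$, with marginal bases $\mB_s\in\real^{S\times K_s}$ and $\mB_t\in\real^{T\times K_t}$ and coefficients $\mTheta\in\real^{K_s\times K_t}$. Let $\bm W$ be the diagonal matrix of quadrature weights and put $\mD_s=\bm X\bm W\mB_s$. The matrix of fitted values is then $\mD_s\mTheta\mB_t\tr$.

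For $\my=\ovec(\bm Y)$ and $\mtheta=\ovec(\mTheta)$, the design and penalty matrices are
\[
\mD=\mB_t\otimes\mD_s, \qquad
\mP=\lambda_s(\mI_{K_t}\otimes\mP_s)+\lambda_t(\mP_t\otimes\mI_{K_s}).
\]
Throughout, the marginal penalties $\mP_s$ and $\mP_t$ are positive semi-definite, and the smoothing parameters $\lambda_s>0$ and $\lambda_t\ge0$ are fixed. Write $\mc_1,\dots,\mc_{K_t}$ for the columns of $\mTheta$ and $\mr_1\tr,\dots,\mr_{K_s}\tr$ for its rows. By the rule $\ovec(\bm L\mTheta\bm R\tr)=(\bm R\otimes\bm L)\ovec(\mTheta)$, the definitions of $\mD$ and $\mP$ say that
\begin{equation}\label{eq:matrixform}
\mD\mtheta=\ovec(\mD_s\mTheta\mB_t\tr), \qquad
\mtheta\tr\mP\mtheta=\lambda_s\sum_{k}\mc_k\tr\mP_s\mc_k+\lambda_t\sum_{j}\mr_j\tr\mP_t\mr_j .
\end{equation}

\section{Identifiability}\label{sec:ident}

\subsection{The effect of the penalty}

For $\mf\in\image(\mD)$, the coefficient vectors with fit $\mf$ form the non-empty affine space $\cH_f=\{\mtheta:\mD\mtheta=\mf\}$. The smoothest of them are the solutions of
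\begin{equation}\label{eq:smoothest}
\min_{\mtheta\in\cH_f}\ \mtheta\tr\mP\mtheta ,
\end{equation}
and the penalized least squares estimates are the solutions of
\begin{equation}\label{eq:pls}
\min_{\mtheta\in\real^{K_sK_t}}\ \bigl\{\|\my-\mD\mtheta\|^2+\mtheta\tr\mP\mtheta\bigr\}.
\end{equation}
Recall that a positive semi-definite matrix $\bm M=\bm L\tr\bm L$ has $\bm x\tr\bm M\bm x=\|\bm L\bm x\|^2$, so that $\bm x\tr\bm M\bm x=0$, $\bm L\bm x=\mzero$ and $\bm M\bm x=\mzero$ are equivalent. In particular, the \emph{kernel overlap} can be written in two ways,
\[
\cO=\kernel(\mD_s\tr\mD_s)\cap\kernel(\mP_s)=\kernel(\mD_s)\cap\kernel(\mP_s).
\]
The following statement combines Propositions 3.3 and 3.4 of \citet{ScheiplGreven2016} with their remark on full-rank $\mP_t$.

\begin{proposition}[Scheipl and Greven]\label{prop:main}
Let $\rg(\mB_t)=K_t$, and fix any $\mf\in\image(\mD)$ and any $\my\in\real^{NT}$.
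\begin{enumerate}
\item[a)] If $\cO=\{\mzero\}$, then \eqref{eq:smoothest} and \eqref{eq:pls} each have exactly one solution.
\item[b)] If $\cO\neq\{\mzero\}$ and $\rg(\mP_t)<K_t$, then neither has a unique solution.
\end{enumerate}
Thus, for $\rg(\mP_t)<K_t$, each problem has a unique solution if and only if $\cO=\{\mzero\}$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The proof uses the matrix $\mA=\mD\tr\mD+\mP$ and the seminorm $\|\mtheta\|_A=(\mtheta\tr\mA\mtheta)^{1/2}$. With $\|\cdot\|_F$ the Frobenius norm, \eqref{eq:matrixform} gives
\begin{equation}\label{eq:key}
\|\mtheta\|_A^2=\|\mD_s\mTheta\mB_t\tr\|_F^2+\lambda_s\sum_{k}\mc_k\tr\mP_s\mc_k+\lambda_t\sum_{j}\mr_j\tr\mP_t\mr_j .
\end{equation}
This identity shows why only the $s$-direction has to be checked. The first term vanishes only if all columns of $\mTheta$ lie in $\kernel(\mD_s)$, and the second only if they all lie in $\kernel(\mP_s)$. Without overlap, $\|\cdot\|_A$ is thus a norm, and the smoothest representative $\mtheta_f$ of $\mf$ is the point of $\cH_f$ nearest to the origin.

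The explicit formula that Scheipl and Greven obtain for $\mtheta_f$ follows as well. Let $\cO=\{\mzero\}$, let the columns of $\mU_0$ be any basis of $\kernel(\mD)\neq\{\mzero\}$, and take $\mtheta\in\cH_f$. We get $\mtheta_f$ by subtracting from $\mtheta$ its $\mA$-orthogonal projection $\mU_0(\mU_0\tr\mA\mU_0)^{-1}\mU_0\tr\mA\mtheta$ onto $\kernel(\mD)$. Since $\mU_0\tr\mA=\mU_0\tr\mP$,
\[
\mtheta_f=\mtheta-\mU_0(\mU_0\tr\mP\mU_0)^{-1}\mU_0\tr\mP\mtheta .
\]

\subsection{The extent of persistent non-identifiability}

Identity \eqref{eq:key} also tells us exactly what remains undetermined when the kernels do overlap. The next statement is a supplement and is not needed for Proposition~\ref{prop:main}.

\begin{proposition}\label{prop:all}
Let $\rg(\mB_t)=K_t$. For any $\mf\in\image(\mD)$ and any $\my\in\real^{NT}$, the solution sets of \eqref{eq:smoothest} and \eqref{eq:pls} are translates of
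\[
\cN=\{\ovec(\mTheta):\ \mc_k\in\cO\text{ for all }k,\ \ \mr_j\in\kernel(\lambda_t\mP_t)\text{ for all }j\},
\]
and $\dim\cN=\dim\cO\cdot\dim\kernel(\lambda_t\mP_t)$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:all}. \end{proof}

As an illustration, take curve-wise centered covariates, $\bm X\bm W\bm 1=\mzero$, B-spline bases with $\mB_s\bm 1=\bm 1$ and $\mB_t\bm 1=\bm 1$, first order difference penalties in both directions, and $\lambda_t>0$. Then $\mD_s\bm 1=\mzero$, so $\cO$ and $\kernel(\mP_t)$ both consist of the constant vectors. The estimated surface is therefore determined up to an additive constant, and nothing else is left open. This is the offset seen in the case study of \citet{ScheiplGreven2016}.

\section{Conclusion and Discussion}\label{sec:disc}

The kernel overlap criterion rests on two observations. A coefficient matrix with zero fit and zero penalty has its columns in $\cO$, and on $\cH_f$ the penalty differs from $\|\mtheta\|_A^2$ by a constant. The first replaces the singular value decompositions and the index calculation of \citet[Appendix A.3]{ScheiplGreven2016}. The second makes the block matrix analysis of their Appendix A.2 unnecessary.

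One could also start from the classical condition $\kernel(\mD)\cap\kernel(\mP)=\{\mzero\}$, find $\kernel(\mP)$ from the spectrum of a Kronecker sum, as \citet[Proposition 1]{Sadhanala2021} do for difference penalties, and then compute the rank of $\mD$ on that space. Our proof needs neither the spectrum nor the rank computation, and it never has to determine $\kernel(\mP)$. Indeed, part a) uses nothing about the penalty in $t$-direction except that it is non-negative, so it stays valid if $\lambda_t(\mP_t\otimes\mI_{K_s})$ is replaced by an arbitrary positive semi-definite matrix.

Like the original result, Proposition~\ref{prop:main} concerns fixed smoothing parameters and exact kernels. It does not address the instability that arises when the kernels nearly overlap or when estimated smoothing parameters are close to zero.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

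Let $\rg(\mB_t)=K_t$. The claim is that a) both \eqref{eq:smoothest} and \eqref{eq:pls} have exactly one solution if $\cO=\{\mzero\}$, and b) neither has a unique solution if $\cO\neq\{\mzero\}$ and $\rg(\mP_t)<K_t$.

\begin{proof}
a) Suppose that $\|\mtheta\|_A=0$. All terms in \eqref{eq:key} are non-negative and $\lambda_s>0$, so $\mD_s\mTheta\mB_t\tr=\mzero$ and $\mP_s\mc_k=\mzero$ for every $k$. The rows of $\mB_t\tr$ are linearly independent, so $\mD_s\mTheta=\mzero$. Every column $\mc_k$ therefore lies in $\cO=\{\mzero\}$, that is, $\mtheta=\mzero$. Hence $\mA$ is positive definite.

Put $\htheta=\mA^{-1}\mD\tr\my$. Expanding the squares gives
\begin{align}
\|\my-\mD\mtheta\|^2+\mtheta\tr\mP\mtheta&=\|\mtheta-\htheta\|_A^2+\|\my\|^2-\|\htheta\|_A^2 &&\text{for all }\mtheta,\label{eq:square}\\
\mtheta\tr\mP\mtheta&=\|\mtheta\|_A^2-\|\mf\|^2 &&\text{for }\mtheta\in\cH_f.\label{eq:fibre}
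\end{align}
By \eqref{eq:square}, the only solution of \eqref{eq:pls} is $\htheta$. By \eqref{eq:fibre}, the solutions of \eqref{eq:smoothest} are the points of the non-empty affine space $\cH_f$ nearest to the origin in the Euclidean norm $\|\cdot\|_A$. By Pythagoras' theorem there is exactly one, the foot of the perpendicular.

b) Take non-zero vectors $\bm u\in\cO$ and $\bm v\in\kernel(\mP_t)$, and put $\mz=\bm v\otimes\bm u\neq\mzero$. Then
\[
\mD\mz=\mB_t\bm v\otimes\mD_s\bm u=\mzero,\qquad
\mP\mz=\lambda_s(\bm v\otimes\mP_s\bm u)+\lambda_t(\mP_t\bm v\otimes\bm u)=\mzero .
\]
Adding $\mz$ changes neither the fit nor the penalty, so it turns any solution of either problem into a different one.
\end{proof}

\subsection{Proof of Proposition \ref{prop:all}}\label{app:all}

Let $\rg(\mB_t)=K_t$. The claim is that both solution sets are translates of $\cN$, and that $\dim\cN=\dim\cO\cdot\dim\kernel(\lambda_t\mP_t)$.

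\begin{proof}
As in Appendix~\ref{app:main}, the first two terms of \eqref{eq:key} both vanish exactly when all $\mc_k$ lie in $\cO$. The third vanishes exactly when all $\mr_j$ lie in $\kernel(\lambda_t\mP_t)$. Hence $\kernel(\mA)=\cN\subseteq\kernel(\mD)$. Let $\cN^\perp=\image(\mA)$ be the ordinary orthogonal complement of $\cN$.

Since $\mD\tr\my$ is orthogonal to $\kernel(\mD)$, it lies in $\cN^\perp$, so $\mA\htheta=\mD\tr\my$ for some $\htheta$. Identity \eqref{eq:square} holds for this $\htheta$, and the solution set of \eqref{eq:pls} is $\htheta+\cN$.

Next, $\cN\subseteq\kernel(\mD)$ gives $\cH_f=(\cH_f\cap\cN^\perp)+\cN$. The seminorm $\|\cdot\|_A$ is a Euclidean norm on $\cN^\perp$, so the non-empty affine space $\cH_f\cap\cN^\perp$ has exactly one point $\mtheta_*$ of least norm. Adding elements of $\cN$ does not change $\|\cdot\|_A$. By \eqref{eq:fibre}, the solution set of \eqref{eq:smoothest} is $\mtheta_*+\cN$.

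Finally, if $\cO$ or $\kernel(\lambda_t\mP_t)$ is trivial, so is $\cN$. Otherwise let the columns of $\mZ_s$ and $\mZ_t$ be orthonormal bases of these two spaces. The linear map $\bm C\mapsto\ovec(\mZ_s\bm C\mZ_t\tr)$ is a bijection onto $\cN$, with inverse $\ovec(\mTheta)\mapsto\mZ_s\tr\mTheta\mZ_t$. Counting the entries of $\bm C$ gives the dimension.
\end{proof}

\end{document}
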